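\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand*{\QEDA}{\null\nobreak\hfill\ensuremath{\blacksquare}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}

\title{Stability of Finite Receding Horizon Control on Compact Sets:\\ An Exact Convex Condition and the Shape of the Design Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which continuous terminal costs stabilise an unmodified Model Predictive Control (MPC) algorithm, for nonlinear systems with continuous data on a compact control invariant set. First it is shown that MPC with any given horizon is asymptotically stable if and only if the last increment of its optimal cost, a One-Step Value Function (OSVF), lies in a convex set that depends on neither the horizon nor the terminal cost. Then, under a controllability assumption, the OSVF is shown to map the set of all terminal costs that stabilise with horizon one homeomorphically onto this convex set. With horizon two the stabilising terminal costs can form a disconnected set. If the stage cost is also strictly dissipative, however, those with a non-negative OSVF form a contractible set for every horizon, and one of them has an OSVF that is a Lyapunov function for all horizons at once. For unconstrained, stabilisable linear quadratic problems with nonsingular state matrix and control weight, the stabilising terminal weights with a positive definite OSVF are parametrised by the same convex set for every horizon. When they exist, one convex programme yields a weight that stabilises with all horizons.
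\end{abstract}

\section{Introduction}

Optimality over a finite horizon does not imply closed-loop stability. For a system $x^+=f(x,u)$ with stage cost $l$, the usual remedy in Model Predictive Control (MPC) is a terminal cost $V_f$ for which
\begin{equation}\label{eq:osvf}
m(x)\coloneqq\min_u\,\{l(x,u)+V_f(f(x,u))-V_f(x)\}
\end{equation}
is non-positive \cite{mayne}. Chen and Yan \cite{chenyan} call $m$ the One-Step Value Function (OSVF) and study the complementary case $m>0$. They assume that $m$ is a control Lyapunov function (CLF), add a shrinking terminal constraint to the algorithm, and search for a suitable terminal cost through a bilinear matrix inequality (BMI). Their aim is to enlarge the \emph{design space}, the set of terminal costs for which MPC is stable.

Both signs of $m$ lead only to sufficient conditions. So do the estimates of a long enough horizon in \cite{grimm,grunerantzer,kohler}. A necessary and sufficient condition has recently been found for recursive feasibility together with descent of the optimal cost \cite{kordabad}, but a stable MPC need not have this descent property. Even in the linear quadratic case, stability depends on the terminal weight and the horizon in an irregular way \cite{bgpk}.

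This paper asks \emph{what the whole design space of the unmodified algorithm is, and what shape it has}. For continuous data on a compact control invariant set the answers are as follows.
\begin{enumerate}
\item There is one convex set $\cC$ such that MPC with horizon $N$ is asymptotically stable if and only if $V_N-V_{N-1}\in\cC$, where $V_N$ is the optimal cost (Theorem~\ref{t1}). No sign condition or controllability is needed.
\item For a controllable system, in the sense of (A3) below, the map $V_f\mapsto m$ is a homeomorphism from the design space with horizon one onto $\cC$ (Theorem~\ref{t2}). This design space is in general not convex, but it becomes convex when the OSVF is taken as the coordinate.
\item No change of coordinates can do the same for all horizons, since the design space with horizon two may be disconnected (Section~\ref{sec:finite}). For a controllable system with a strictly dissipative stage cost, the complementary part $m\ge0$ is nevertheless contractible for every horizon (Theorem~\ref{t3}).
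\item Under the same assumptions, the CLF condition of \cite{chenyan} can always be met, and met in such a way that no terminal constraint is required (Theorem~\ref{t4}).
\end{enumerate}
For unconstrained, stabilisable linear quadratic problems we replace the BMI by a convex programme. If the state matrix and the control weight are nonsingular, we also recover convexity of the complementary part for every horizon.

Two ideas are used. The first is that MPC is optimal over an infinite horizon for a stage cost from which an OSVF has been subtracted. This is the fake Riccati, or inverse optimality, argument \cite{bgpk,poubelle,magni}. Together with strict dissipativity it gives the sufficiency half of Theorem~\ref{t1}, which we do not regard as new. The converse uses an available storage \cite{willems72} and is related to \cite{grunemuller,kellett}. The inverse of the OSVF map is a Ma\~n\'e potential from weak KAM theory \cite{fathi}, and its linear quadratic version with horizon one is classical Riccati theory \cite{willems71}.

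The second idea is that the minimum of two terminal costs with OSVFs of opposite signs produces a closed loop that switches between the two controllers at most once. Truncated terminal costs, a special case of such a minimum, appear in \cite{hu}. To our knowledge, the exact condition at a fixed horizon and the resulting description of the nonlinear design space are new.

Section~\ref{sec2} introduces the set $\cC$. The main results are stated and proved in Section~\ref{sec3}. Section~\ref{sec4} constructs terminal costs, Section~\ref{sec5} gives two examples, and Section~\ref{sec6} concludes.

Notation. $|x|$ is the Euclidean norm, $|x|_P^2\coloneqq x^TPx$ for any symmetric $P$, and $\|\cdot\|$ is the supremum norm, which gives the topology on sets of functions. A function is positive definite if it is zero at the origin and positive elsewhere. We write $x^+$ for $f(x,u)$.

\section{Augmented stage cost and a convex set of OSVFs}\label{sec2}

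Consider the system $x^+=f(x,u)$ with the constraint $(x,u)\in\Z\subset\R^n\times\R^{n_u}$. Let $\X$ be the projection of $\Z$ on $\R^n$ and let $\U(x)\coloneqq\{u:(x,u)\in\Z\}$. We assume the following.
\begin{description}
\item[(A1)] $\Z$ is compact and contains $(0,0)$. The map $f:\Z\to\X$ is continuous, $f(0,0)=0$, and $x\mapsto\U(x)$ is continuous in the Hausdorff metric.
\item[(A2)] $l:\Z\to\R$ is continuous, $l(0,0)=0$, and $l(0,u)\ge0$ whenever $f(0,u)=0$.
\end{description}
Thus $\X$ is control invariant. Continuity of $\U(\cdot)$ holds if $\Z$ is a product, a polytope or a finite set. The last part of (A2) says that $u=0$ is a cheapest way of resting at the origin. Otherwise $l$ may have any sign.

Let $\cV$ be the space of continuous functions on $\X$ that vanish at the origin. For a continuous function $U$ on $\X$ define
\begin{align*}
TU(x)&\coloneqq\min_{u\in\U(x)}\{l(x,u)+U(x^+)\}, & m_U&\coloneqq TU-U,\\
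\ell_U(x,u)&\coloneqq l(x,u)+U(x^+)-U(x), & a_U(x,u)&\coloneqq\ell_U(x,u)-m_U(x)\ge0 .
\end{align*}
Here $\ell_U$ is the augmented stage cost of \cite{chenyan}, $m_U=\min_u\ell_U$ is its OSVF, and we call $a_U$ the \emph{gap}. By Berge's maximum theorem these functions are continuous, as is any optimal value over a fixed number of steps with continuous costs and a free end point. The operator $T$ is monotone and non-expansive, and it commutes with pointwise minima and with the addition of constants. The map $U\mapsto m_U$ is concave, and $m_U(0)\le0$ always holds.

A \emph{trajectory} is a sequence $(x_k,u_k)\in\Z$ with $x_{k+1}=f(x_k,u_k)$. It is a \emph{$U$-trajectory} if $a_U(x_k,u_k)=0$ for all $k$. Every finite $U$-trajectory can be continued for ever.

MPC with terminal cost $V_f\in\cV$ and horizon $N\ge1$ minimises
\[
\sum_{i=0}^{N-1}l(x_i,u_i)+V_f(x_N)
\]
over trajectories from the current state and applies the first input of any minimiser. Its optimal cost is $V_N=T^NV_f$, with $V_0=V_f$. By dynamic programming, its closed-loop trajectories are exactly the $V_{N-1}$-trajectories. Note that $V_N-V_{N-1}$ is the OSVF of $V_{N-1}$.

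We call $U$ \emph{stabilising} if all $U$-trajectories converge to the origin and the origin is Lyapunov stable for this family of trajectories. The design space and its complementary part are
\[
\cD_N\coloneqq\{V_f\in\cV:\ T^{N-1}V_f\text{ is stabilising}\},\qquad
\cD_N^+\coloneqq\{V_f\in\cD_N:\ m_{V_f}\ge0\}.
\]
They will be described by the set
\begin{equation}\label{eq:C}
\cC\coloneqq\{m\in\cV:\ m_\phi-m\text{ is positive definite for some }\phi\in\cV\}.
\end{equation}
This set is convex, because $\phi\mapsto m_\phi$ is concave and $m_\phi(0)\le0$.

\begin{rem}
In the language of economic MPC, $m\in\cC$ means that $l-m$ is strictly dissipative with the continuous storage function $-\phi$. In particular, $0\in\cC$ means that $l$ is strictly dissipative, or equivalently that some terminal cost has a positive definite OSVF. This holds whenever $\min_u l(x,u)$ is positive definite.
\end{rem}

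Two identities follow from the definitions. For continuous $U$ and $\phi$,
\begin{equation}\label{eq:key}
(U-\phi)(x^+)-(U-\phi)(x)=m_U(x)-m_\phi(x)+a_U(x,u)-a_\phi(x,u),
\end{equation}
and along any trajectory
\begin{equation}\label{eq:tel}
\sum_{k=0}^{K-1}\big(l(x_k,u_k)-m_U(x_k)\big)=U(x_0)-U(x_K)+\sum_{k=0}^{K-1}a_U(x_k,u_k).
\end{equation}

\begin{lem}\label{l:comp}
Let $U,\phi\in\cV$. If $U$ is stabilising and $m_U\le m_\phi$, then $\phi\le U$.
\end{lem}
\textit{Proof.} By (\ref{eq:key}), $U-\phi$ does not increase along a $U$-trajectory. It tends to zero, so its initial value is non-negative. \QEDA

\section{Design space and stability}\label{sec3}

\subsection{Main results}

\begin{thm}\label{t1}
Suppose that (A1) and (A2) hold. For any $V_f\in\cV$ and $N\ge1$ the following are equivalent.
\begin{itemize}
\item[(a)] $V_f\in\cD_N$.
\item[(b)] $V_N-V_{N-1}\in\cC$.
\item[(c)] $V_N-V_{N-1}\le m$ for some $m\in\cC$.
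\end{itemize}
\end{thm}

\begin{rem}
When $0\in\cC$, the classical terminal condition yields (c) with $m=0$. More generally, stability passes from known designs to any design whose last cost increment lies below a convex combination of theirs, even if all the horizons differ. The proof also shows that every stable MPC has a Lyapunov function of the form $V_{N-1}-\phi$, up to a constant, with $\phi$ as in (\ref{eq:C}). Hence changing the cost of the initial state, as proposed in \cite{chenyan}, gives a complete family of candidates, and the inequality to be met is convex in $\phi$.
\end{rem}

To show that every point of $\cC$ is attained we need controllability.
\begin{description}
\item[(A3)] Every state in $\X$ can be steered to the origin in finitely many steps. Moreover, there is an $n_0$ with the following property. For each $\varepsilon>0$ there is a $\delta>0$ such that every $x\in\X$ with $|x|\le\delta$ can be steered to the origin, and reached from it, in $n_0$ steps with $|(x_k,u_k)|\le\varepsilon$.
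\end{description}
The local part holds if $(0,0)$ is interior to $\Z$ and $f$ is continuously differentiable there with a controllable linearisation. Given the local part, the global part is necessary for any $\cD_N$ to be nonempty. For $m\in\cC$ let
\begin{equation}\label{eq:Um}
U_m(x)\coloneqq\inf\Big\{\sum_{k=0}^{K-1}\big(l(x_k,u_k)-m(x_k)\big):\ K\ge0,\ x_0=x,\ x_K=0\Big\}.
\end{equation}

\begin{thm}\label{t2}
Suppose that (A1)--(A3) hold.
\begin{itemize}
\item[(i)] The map $V_f\mapsto m_{V_f}$ is a homeomorphism from $\cD_1$ onto the convex set $\cC$. Its inverse is $m\mapsto U_m$, which is concave and order reversing.
\item[(ii)] Let $0\in\cC$, $m\in\cC$ and $0\le s<t\le1$. From any initial state, the closed-loop cost $\sum_{k\ge0}l(x_k,u_k)$ of every $U_{sm}$-trajectory is at most that of every $U_{tm}$-trajectory.
\end{itemize}
\end{thm}

If $0\in\cC$ we write $V_\infty\coloneqq U_0$. By (\ref{eq:tel}), a trajectory that converges to the origin has the well-defined cost $V_\infty(x_0)+\sum_k a_{V_\infty}(x_k,u_k)$, possibly $+\infty$. So $V_\infty$ is the optimal cost-to-go and the $V_\infty$-trajectories are optimal. For $V_f\in\cD_N$, let $J_N(x,V_f)$ be the supremum of the cost over the closed-loop trajectories from $x$.

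\begin{thm}\label{t3}
Suppose that (A1)--(A3) hold and $0\in\cC$. Let $N\ge1$, $V_f\in\cD_N^+$ and $s\ge0$.
\begin{itemize}
\item[(i)] If $V_c\in\cV$ satisfies the classical condition $m_{V_c}\le0$, then $\min\{V_f+s,V_c\}\in\cD_N$.
\item[(ii)] The path $V^s\coloneqq\min\{V_f+s,V_\infty\}$ joins $V_f$ to $V_\infty$ within $\cD_N^+$, and $J_N(x,V^s)$ is non-increasing in $s$ for every $x$.
\item[(iii)] For every nonempty set $\mathcal N$ of horizons, $\bigcap_{N\in\mathcal N}\cD_N^+$ is contractible.
\end{itemize}
\end{thm}

\begin{rem}
Part (i) combines a classical and a complementary design in a single terminal cost. By part (ii), a complementary design can always be retuned to the optimal one without passing through an unstable or a worse controller. Section~\ref{sec:finite} shows that this fails without the condition $m_{V_f}\ge0$.
\end{rem}

\subsection{Exact stability condition}

The main step is to construct a function whose growth along \emph{any} trajectory is bounded by the gap.

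\begin{lem}\label{l:conv}
Suppose that (A1) and (A2) hold and that the continuous function $U$ is stabilising. Then there is a continuous $W$ such that $W(x^+)-W(x)\le a_U(x,u)$ on $\Z$, with strict inequality when $x\ne0$.
\end{lem}
\textit{Proof.} Fix $r>0$. Let $\rho_r(x)\coloneqq\max\{0,|x|-r\}$ and $\bar\rho\coloneqq1+\|\rho_r\|$. By Lyapunov stability, choose $\delta>0$ such that $U$-trajectories from $|x|\le\delta$ stay in $|x|<r$. Choose $\delta'>0$ such that those from $|x|<\delta'$ stay in $|x|<\delta$.

There is a $K\ge1$ such that every $U$-trajectory has $|x_K|<\delta$. Otherwise there would be arbitrarily long $U$-trajectories in $|x|\ge\delta'$. Since $\{a_U=0\}$ is compact, a diagonal argument would give an infinite one, contradicting convergence.

Call a trajectory of $K$ steps \emph{bad} if $|x_K|\ge\delta$, or if $|x_0|\le\delta$ and $\max_{k\le K}|x_k|\ge r$. The bad trajectories form a compact set that contains no $U$-trajectory. Hence the gaps along each of them sum to at least some $\eta>0$.

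Let $\varepsilon_r\coloneqq\eta/(2K\bar\rho)$ and give each step the reward $\varepsilon_r\rho_r(x_k)-a_U(x_k,u_k)$. Let $W_r(x)$ be the largest total reward of a trajectory of $K$ steps from $x$. Then $W_r$ is continuous, and it is non-negative because $U$-trajectories earn non-negative rewards.

We claim that no trajectory of $2K$ steps from $x$ earns more than $W_r(x)$. If one of its halves is bad, it earns at most $2K\varepsilon_r\bar\rho-\eta=0$. If neither is bad, the second half starts in $|x|<\delta$ and stays in $|x|<r$, so that half earns at most zero. This proves the claim.

Given $(x,u)\in\Z$, follow this step by a maximising trajectory from $x^+$ and then by $K-1$ steps with zero gap. The claim gives
\begin{equation}\label{eq:Wr}
W_r(x^+)-W_r(x)\le a_U(x,u)-\varepsilon_r\rho_r(x).
\end{equation}
Choose $\lambda_j>0$ with $\sum_{j\ge1}\lambda_j\le1$ and $\sum_{j\ge1}\lambda_j\|W_{1/j}\|<\infty$, and let $W\coloneqq\sum_j\lambda_jW_{1/j}$. The result follows from (\ref{eq:Wr}), since $a_U\ge0$ and each $x\ne0$ has $\rho_{1/j}(x)>0$ for some $j$. \QEDA

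\medskip
\textit{Proof of Theorem~\ref{t1}.} Let $U\coloneqq V_{N-1}$, so that $m_U=V_N-V_{N-1}$.

(a)$\Rightarrow$(b). By Lyapunov stability, every optimal input at the origin has $f(0,u)=0$. Hence $m_U(0)=0$ by (A2). Take $W$ from Lemma~\ref{l:conv} and let $\phi\coloneqq U-W-U(0)+W(0)$. Then
\[
\ell_\phi(x,u)=m_U(x)+a_U(x,u)-W(x^+)+W(x)\ge m_U(x),
\]
strictly if $x\ne0$. Minimising over the compact set $\U(x)$ and using $m_\phi(0)\le0$ shows that $m_\phi-m_U$ is positive definite.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Take $\phi$ such that $d\coloneqq m_\phi-m$ is positive definite, and let $W\coloneqq U-\phi-U(0)$. By (\ref{eq:key}), along every $U$-trajectory
\begin{equation}\label{eq:lyap}
W(x_{k+1})-W(x_k)\le-d(x_k).
\end{equation}
As $W$ is bounded, $d(x_k)\to0$ and so $x_k\to0$. Then $W(x_k)\to0$, and summing (\ref{eq:lyap}) gives $W(x_0)\ge d(x_0)$. Thus $W$ is continuous and positive definite, and (\ref{eq:lyap}) gives Lyapunov stability. \QEDA

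\subsection{Convexity}

\textit{Proof of Theorem~\ref{t2}(i).} The map takes $\cD_1$ into $\cC$ by Theorem~\ref{t1}. It is injective by Lemma~\ref{l:comp} and continuous because $T$ is non-expansive.

We first note that all states can be steered to the origin within a common number of steps $K_0$. Indeed, take $\delta$ from (A3) with $\varepsilon=1$. The least value of $|x_K|$ attainable from $x$ is continuous in $x$. The open sets on which it is less than $\delta$ cover $\X$ as $K$ varies, so finitely many of them do.

\emph{Surjectivity.} Let $m\in\cC$ with $d\coloneqq m_\phi-m$ positive definite, and put $c\coloneqq\ell_\phi-m$. Then $c(x,u)\ge d(x)\ge0$ and $c(0,0)=0$. The function $U_m-\phi$ is the infimum of $\sum c$ over trajectories ending at the origin. Hence $0\le U_m-\phi\le K_0\|c\|$ and $U_m(0)=0$.

Let $W_K$ be the minimum of $\sum c$ over $K$ steps with a free end point. It is continuous. Truncating a trajectory that ends at the origin, or prolonging it at rest, shows that $W_K\le U_m-\phi$.

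Given $\varepsilon>0$, take $\delta$ from (A3). A minimising trajectory for $W_K(x)$ contains a state with $d(x_k)\le K_0\|c\|/K$. For all large $K$, independently of $x$, this forces $|x_k|\le\delta$. Steering from there to the origin gives
\[
U_m-\phi\le W_K+n_0\max_{|(x,u)|\le\varepsilon}c(x,u).
\]
Therefore $W_K\to U_m-\phi$ uniformly and $U_m\in\cV$. Passing to the limit in $W_{K+1}(x)=\min_u\{c(x,u)+W_K(x^+)\}$ gives $TU_m-U_m=m$. By Theorem~\ref{t1}, $U_m\in\cD_1$. Concavity and order reversal can be read from (\ref{eq:Um}).

\emph{Continuity of the inverse.} Keep $m,\phi,d,\varepsilon,\delta$ as above. Let $d_\delta>0$ be a lower bound for $d$ on $|x|\ge\delta$, and let $\omega(\varepsilon)\coloneqq n_0\max_{|(x,u)|\le\varepsilon}|l(x,u)-m(x)|$. Consider $m'\in\cC$ with $\|m'-m\|\le\eta\le\min\{1,d_\delta/2\}$. Applying (\ref{eq:tel}) to the trajectories to and from the origin gives
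\begin{equation}\label{eq:bounds}
U_{m'}\le K_0(\|l-m\|+1)\ \text{ on }\X,\qquad |U_{m'}|\le\omega(\varepsilon)+n_0\eta\ \text{ on }|x|\le\delta .
\end{equation}
By (\ref{eq:key}), $U_{m'}-\phi$ falls by at least $d_\delta/2$ at each step of a $U_{m'}$-trajectory until it enters $|x|\le\delta$. In view of (\ref{eq:bounds}), the entry time is at most some $K_1$ that does not depend on $m'$ or $\eta$. Again by (\ref{eq:key}), $U_{m'}-U_m$ rises by at most $\eta$ at each of these steps. Hence
\[
U_{m'}-U_m\ge-2\omega(\varepsilon)-(2n_0+K_1)\eta\quad\text{on }\X .
\]
Following a $U_m$-trajectory gives the same bound for $U_m-U_{m'}$. Now let $\eta\to0$ and then $\varepsilon\to0$. \QEDA

\medskip
\textit{Proof of Theorem~\ref{t2}(ii).} By convexity, $sm$ and $tm$ belong to $\cC$. Write $(t-s)l=t(l-sm)-s(l-tm)$ and let $\Psi\coloneqq tU_{sm}-sU_{tm}$. By (\ref{eq:tel}),
\[
(t-s)\sum_{k<K}l(x_k,u_k)=\Psi(x_0)-\Psi(x_K)+\sum_{k<K}\big(t\,a_{U_{sm}}-s\,a_{U_{tm}}\big)(x_k,u_k).
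\]
The last sum is non-positive on a $U_{sm}$-trajectory and non-negative on a $U_{tm}$-trajectory. On both, $\Psi(x_K)\to0$. So $\Psi(x_0)/(t-s)$ separates the two costs. \QEDA

\subsection{Longer horizons}

\begin{lem}\label{l:switch}
Let $U$ and $F$ be continuous with $m_F\le m_U$, and let $e\coloneqq TU-TF$. For every $\min\{U,F\}$-trajectory there is a $\tau\in\{0,1,\dots,\infty\}$ such that
\[
a_U(x_k,u_k)=0,\ \ e(x_k)\le0\quad\text{for }k<\tau,\qquad a_F(x_k,u_k)=0\quad\text{for }k\ge\tau .
\]
Conversely, every step with $a_U=0$ and $e\le0$ has zero gap for $\min\{U,F\}$.
\end{lem}
\textit{Proof.} We have $l+\min\{U,F\}(x^+)=\min\{TU+a_U,\,TF+a_F\}$, whose least value over $u$ is $\min\{TU,TF\}$. So a step has zero gap if and only if
\[
\text{(I)}\ \ a_U=0\text{ and }e(x)\le0,\qquad\text{or}\qquad\text{(II)}\ \ a_F=0\text{ and }e(x)\ge0 .
\]
Since $m_F\le m_U$,
\[
e(x^+)\ge(U-F)(x^+)=e(x)+a_U(x,u)-a_F(x,u).
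\]
If (I) fails at some step, then (II) holds there and $e(x)+a_U(x,u)>0$. Hence $e(x^+)>0$, and (I) fails at the next step too. Let $\tau$ be the first time at which (I) fails. \QEDA

\medskip
\textit{Proof of Theorem~\ref{t3}.} (i) Let $U\coloneqq T^{N-1}V_f$ and $F\coloneqq T^{N-1}V_c$. Monotonicity of $T$ gives $m_F\le0\le m_U$. The function $U$ is stabilising by assumption, and $F$ is stabilising by Theorem~\ref{t1}(c). Moreover,
\[
T^{N-1}\min\{V_f+s,V_c\}=\min\{U+s,F\}.
\]
By Lemma~\ref{l:switch} applied to $U+s$ and $F$, each closed-loop trajectory is a $U$-trajectory, possibly followed by an $F$-trajectory. Both convergence and Lyapunov stability are preserved by one such concatenation.

(ii) Lemma~\ref{l:comp} gives $V_f\le V_\infty$. So $V^0=V_f$, and $V^s=V_\infty$ for $s\ge\|V_\infty-V_f\|$. Also $TV^s=\min\{TV_f+s,V_\infty\}\ge V^s$. Together with (i) this gives $V^s\in\cD_N^+$.

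Let $s<s'$ and take a closed-loop trajectory for $V^{s'}$, with switching time $\tau$. Before $\tau$ it satisfies $a_U=0$ and $TU+s'\le V_\infty$. These steps are therefore closed-loop steps for $V^s$ as well. If $\tau<\infty$, continue them in closed loop for $V^s$. This continuation costs at least $V_\infty(x_\tau)$, which is the cost of the original tail. Hence $J_N(x,V^{s'})\le J_N(x,V^s)$.

(iii) The intersection contains $V_\infty$. The map $(V_f,t)\mapsto\min\{V_f+t\|V_\infty-V_f\|,V_\infty\}$, $t\in[0,1]$, is continuous and does not depend on the horizon. By (ii) it contracts the intersection to $V_\infty$. \QEDA

\section{Terminal cost calculation}\label{sec4}

\subsection{Nonlinear systems}

Theorem~\ref{t2} allows the OSVF to be chosen first and the terminal cost to be recovered from it. This gives a converse for the CLF condition of \cite{chenyan}.

\begin{thm}\label{t4}
Suppose that (A1)--(A3) hold. Then $0\in\cC$ if and only if there is a $V_f\in\bigcap_{N\ge1}\cD_N$ whose OSVF is positive definite and decreases strictly, at all nonzero states, along the closed loop of every horizon. In that case, for every continuous positive definite $W_0$ there is a continuous, strictly increasing $g$ with $g(0)=0$ such that $g\circ W_0$ is the OSVF of a terminal cost in $\bigcap_{N\ge1}\cD_N$.
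\end{thm}
\textit{Proof.} If such a $V_f$ exists, $\phi=V_f$ shows that $0\in\cC$.

For the converse we use the following construction. Given continuous positive definite $W$ and $d$, let $\beta(\sigma)\coloneqq\min\{1,\inf_{W(x)\ge\sigma}d(x)\}$ and $h(\sigma)\coloneqq\int_0^\sigma e^{-t}\beta(t)\,dt$. The function $\beta$ is non-decreasing and positive for $\sigma>0$. So both $h(\sigma)$ and $\bar h(\sigma)\coloneqq\sigma-h(\sigma)$ are strictly increasing, and $h(W(x))<d(x)$ for $x\ne0$.

Let $\phi\in\cV$ with $m_\phi$ positive definite. By the proof of Theorem~\ref{t1}, $W\coloneqq V_\infty-\phi$ is positive definite. Construct $h$ for the pair $(W,m_\phi)$ and let
\[
\psi\coloneqq V_\infty-h\circ W=\phi+\bar h\circ W .
\]
If $W(x^+)\ge W(x)$, then $\ell_\psi(x,u)\ge\ell_\phi(x,u)\ge m_\phi(x)$. If $W(x^+)<W(x)$, then $\ell_\psi(x,u)>\ell_{V_\infty}(x,u)\ge0$. Hence $m_\psi$ is positive definite.

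Construct $g$ in the same way for the pair $(W_0,m_\psi)$. Then $m\coloneqq g\circ W_0$ lies in $\cC$, and it is the OSVF of $V_f\coloneqq U_m$. Lemma~\ref{l:comp} gives $\psi\le V_f\le V_\infty$, so $\psi\le T^kV_f\le V_\infty$ for all $k$. Thus every closed-loop step, for any horizon, satisfies $l(x,u)+\psi(x^+)\le V_\infty(x)$. This reads $\ell_\phi(x,u)+\bar h(W(x^+))\le W(x)$, and so
\[
\bar h(W(x^+))-\bar h(W(x))\le-\big(m_\phi(x)-h(W(x))\big).
\]
The bracket is positive definite, so $\bar h\circ W$ is a Lyapunov function for all horizons. With the choice $W_0=W$, the OSVF $g\circ W$ decreases strictly as well. \QEDA

\subsection{Linear systems}

Consider now $x^+=Ax+Bu$ without constraints, with $l=|x|_Q^2+|u|_R^2$ and $V_f=|x|_P^2$. The symmetric matrices $Q,R,P$ may be indefinite. Assumption (A1) does not hold, so the results are proved directly. Let $G\coloneqq[A\ \ B]$ and $E\coloneqq[I\ \ 0]$. The augmented stage cost $\ell_P$ has the matrix
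\[
\cM(P)\coloneqq\operatorname{diag}(Q,R)+G^TPG-E^TPE .
\]
If $R_P\coloneqq R+B^TPB\succ0$, the minimising input is $K_Px$ with $K_P\coloneqq-R_P^{-1}B^TPA$. The OSVF is then $|x|^2_{M_P}$, where $M_P$ is the Schur complement of $R_P$ in $\cM(P)$. Write $A_P\coloneqq A+BK_P$, and let $\cR(P)\coloneqq P+M_P$ be the Riccati map. For such weights, (\ref{eq:key}), (\ref{eq:tel}) and Lemma~\ref{l:comp} remain valid. Define the convex sets
\[
\cP\coloneqq\{P:\cM(P)\succ0\},\qquad
\cC_+\coloneqq\{M\succ0:\ \cM(\Phi)\succ\operatorname{diag}(M,0)\text{ for some symmetric }\Phi\}.
\]
The first is the complementary region of \cite{chenyan}.

For $P\in\cP$ the iterates $P_k\coloneqq\cR^k(P)$ are non-decreasing, so MPC is well posed for every horizon. Write $m_k(x)\coloneqq|x|^2_{M_{P_k}}\ge0$ and $A_k\coloneqq A_{P_k}$. The closed loop with horizon $k+1$ is $x^+=A_kx$. Using the minimiser for one horizon as a candidate for the other gives
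\begin{equation}\label{eq:sand}
m_k(A_{k+1}x)\le m_{k+1}(x)\le m_k(A_kx).
\end{equation}

\begin{thm}\label{t5}
Suppose that $(A,B)$ is stabilisable and that $A$ and $R$ are nonsingular. For every $N\ge1$, the map $P\mapsto M\coloneqq P_N-P_{N-1}$ is a homeomorphism from the set of $P\in\cP$ that stabilise with horizon $N$ onto $\cC_+$. The feedback gain depends on $M$ only, and not on $N$.
\end{thm}
\textit{Proof.} First let $N=1$. If $P\in\cP$ and $A_P$ is Schur, take $X$ with $X-A_P^TXA_P\succ0$ and let $\Phi\coloneqq P-\varepsilon X$. Then
\[
\ell_\Phi(x,u)-|x|^2_{M_P}=|u-K_Px|^2_{R_P}+\varepsilon\big(|x|_X^2-|x^+|_X^2\big).
\]
The bracket is positive definite on the kernel of the first term. So the sum is positive definite for small $\varepsilon>0$, and $M_P\in\cC_+$.

Conversely, let $M\in\cC_+$ with a corresponding $\Phi$. The infinite horizon problem with the positive definite stage cost $\ell_\Phi-|x|_M^2$ has an optimal cost $|x|_X^2$, $X\succ0$, and a stabilising optimal gain. Its Bellman equation says that $P\coloneqq\Phi+X$ has $M_P=M$ and that $A_P$ is Schur. Also $R_P\succeq R_\Phi\succ0$, so $P\in\cP$.

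The map is injective by Lemma~\ref{l:comp}. Its derivative $\Delta\mapsto A_P^T\Delta A_P-\Delta$ is invertible, so it is a homeomorphism.

It remains to show that $\cR$ is a homeomorphism of $\cP$ onto itself. Whenever $R_P\succ0$,
\begin{equation}\label{eq:det}
\det A_P=\det A\,\det R/\det R_P\ne0 .
\end{equation}
So the left inequality in (\ref{eq:sand}) gives $\cR(\cP)\subseteq\cP$.

Given $P'\in\cP$, let $D\coloneqq(G\cM(P')^{-1}G^T)^{-1}\succ0$ and $P\coloneqq P'-D$. Then $|y|_D^2$ is the minimum of $\ell_{P'}(x,u)$ subject to $Ax+Bu=y$, and the minimiser is unique. Hence the quadratic form
\[
l(x,u)+|x^+|_P^2-|x|_{P'}^2=\ell_{P'}(x,u)-|x^+|_D^2
\]
is non-negative with a kernel of dimension $n$. If $(0,u)$ lies in the kernel, then $A^TPBu=0$ and $R_Pu=0$. This gives $PBu=0$, then $Ru=0$, and so $u=0$.

Therefore $R_P\succ0$ and the kernel is the graph of a linear map of $x$. The minimum of the form over $u$ is thus zero, which means that $\cR(P)=P'$. Since $M_P=D\succ0$, we have $P\in\cP$.

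Finally, suppose that $\cR(\tilde P)=P'$ with $\tilde P\in\cP$. Then $\ell_{P'}(x,u)\ge|x^+|^2_{P'-\tilde P}$, with equality for $u=K_{\tilde P}x$. By (\ref{eq:det}) these inputs reach every $x^+$, so $P'-\tilde P=D$. Thus $\cR$ is a bijection of $\cP$ with the continuous inverse $P'\mapsto P'-D$. \QEDA

\begin{rem}
Under these assumptions the complementary weights generate the same set of stabilising controllers at every horizon. This does not conflict with the convergence of the Riccati iteration from a fixed weight, on which long horizon results such as \cite{zanon} rest, because the weight that produces a given controller decreases with $N$.
\end{rem}

The next result removes the need for a BMI. Analytic centres of dissipation inequalities, and the location of the associated closed-loop eigenvalues, were studied in \cite{genin,bankmann}. The passage from one horizon to the next is a version of the second difference monotonicity of Riccati equations \cite{poubelle,bgw}.

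\begin{thm}\label{t6}
Suppose that $(A,B)$ is stabilisable and $\cP\ne\emptyset$. For every $S\succ0$ the convex programme
\begin{equation}\label{eq:logdet}
\max_{P\in\cP}\ \log\det\cM(P)+\tr(SP)
\end{equation}
has a unique solution. As $S$ varies, the solutions are exactly the $P\in\cP$ with
\begin{equation}\label{eq:bal}
\cM(P)\succ G^TM_PG .
\end{equation}
For each of them the OSVF is a Lyapunov function for $x^+=A_Px$, and MPC is asymptotically stable with every horizon.
\end{thm}
\textit{Proof.} Take $K$ such that $\bar A\coloneqq A+BK$ is Schur, solve $X=\bar AX\bar A^T+BB^T+S$, and let
\[
\Sigma\coloneqq\begin{bmatrix}X&XK^T\\KX&KXK^T+I\end{bmatrix}\succ0 .
\]
Then $E\Sigma E^T-G\Sigma G^T=S$. So the objective equals $\log\det\cM-\tr(\Sigma\cM)$ up to a constant. This function of $\cM\succ0$ is strictly concave and has compact superlevel sets. The affine map $P\mapsto\cM(P)$ is injective, since $G^T\Delta G=E^T\Delta E$ implies $\bar A^T\Delta\bar A=\Delta$ and hence $\Delta=0$. Thus (\ref{eq:logdet}) has a unique solution.

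As $E\cM(P)^{-1}E^T=M_P^{-1}$, the solution is characterised by
\[
M_P^{-1}-G\cM(P)^{-1}G^T=S .
\]
By Schur complements, the left side is positive definite if and only if (\ref{eq:bal}) holds.

By (\ref{eq:bal}) there is a $\rho\in(0,1)$ such that $m_0(x^+)\le\rho\,\ell_P(x,u)$ for all $(x,u)$. Taking $u=K_Px$ gives the case $k=0$ of
\begin{equation}\label{eq:rate}
m_k(A_kx)\le\rho\,m_k(x).
\end{equation}
If (\ref{eq:rate}) holds for $k$, then $m_{k+1}\le\rho m_k$ by (\ref{eq:sand}). Hence $m_{k+1}(A_{k+1}x)\le\rho m_k(A_{k+1}x)\le\rho m_{k+1}(x)$, and (\ref{eq:rate}) holds for all $k$.

Along the closed loop with horizon $k+1$, (\ref{eq:tel}) and $P_k\succeq P$ now give
\[
\sum_{j\ge0}\ell_P(x_j,u_j)\le|x_0|^2_{P_k-P}+\frac{m_k(x_0)}{1-\rho}.
\]
Since $\ell_P$ is positive definite, $A_k$ is Schur. \QEDA

\begin{rem}
The BMI of \cite{chenyan} asks for $P\in\cP$ and gains $K_1,K_2$ with $\ell_P((A+BK_1)x,K_2x)<|x|^2_{M_P}$ for $x\ne0$. This forces $A+BK_1$ to be Schur. Conversely, the solution of (\ref{eq:logdet}) satisfies it with $K_1=K_P$ and $K_2=K_PA_P$. So the BMI is feasible if and only if $(A,B)$ is stabilisable and the linear matrix inequality $\cM(P)\succ0$ is feasible.
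\end{rem}

\section{Illustrative examples}\label{sec5}

\subsection{A first order example}

Let $x^+=ax+bu$ with $ab\ne0$, $l=qx^2+ru^2$ with $q,r>0$, and $V_f=px^2$. In terms of $z\coloneqq r+b^2p$,
\[
A_P=\frac{ar}{z},\qquad M_P=\frac{(z-z_-)(z_+-z)}{b^2z},
\]
where $0<z_-<z_+$ are determined by $z_-z_+=a^2r^2$ and $z_-+z_+=b^2q+(1+a^2)r$. The complementary region is $z_-<z<z_+$.

The OSVF is largest at $z=|a|r$, which is exactly the stability boundary for horizon one. It maps the stable part of the region onto $\cC_+=(0,\,q+(1-|a|)^2r/b^2)$.

The Riccati map multiplies $w\coloneqq(z_+-z)/(z-z_-)$ by $z_-/z_+$. So a complementary weight stabilises with horizon $N$ if and only if
\[
w<(z_+/z_-)^{N-1/2}.
\]
The solutions of (\ref{eq:logdet}) fill the upper half of the interval, $w<1$, and pass this test for all $N$. The OSVF is a CLF on the whole interval, where $w$ takes all positive values. Hence the CLF property alone does not stabilise the unmodified algorithm at any fixed horizon.

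\subsection{A five-state nonlinear example}\label{sec:finite}

Let $\X=\{0,1,2,3,4\}$ and $f(x,u)=u$, with the following admissible moves.
\begin{center}
\begin{tabular}{c|cccccccc}
$x\to u$&$0\to0$&$1\to2$&$1\to3$&$1\to4$&$2\to0$&$2\to1$&$3\to0$&$4\to3$\\\hline
$l(x,u)$&0&1&1&3&1&1&2&1
\end{tabular}
\end{center}
Assumptions (A1)--(A3) hold. We list functions by their values at $1,2,3,4$. The only cycle away from the origin is $1\to2\to1$, and
\[
\cC=\{m\in\cV:\ m(1)+m(2)<2\}.
\]
Indeed, $\ell_\phi(1,2)+\ell_\phi(2,1)=2$ for every $\phi$. This sum can be split in any way through $\phi(1)-\phi(2)$, while $\ell_\phi$ is made arbitrarily large on all other moves from nonzero states.

\emph{Horizon one.} The terminal costs $(\tfrac14,-\tfrac12,0,0)$ and $(-\tfrac12,\tfrac14,0,0)$ have the OSVFs $(\tfrac14,\tfrac32,2,1)$ and $(\tfrac32,\tfrac14,2,1)$. Both are therefore stabilising. For the first, the closed loop moves from $1$ to $2$ while the optimal cost rises from $\tfrac12$ to $1$. Tests based on descent of the optimal cost cannot certify it.

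The average of these two terminal costs, $(-\tfrac18,-\tfrac18,0,0)$, traps the system in the cycle. So $\cD_1$ is not convex. The average of their OSVFs belongs to the terminal cost $(\tfrac18,\tfrac18,0,0)$, which is stabilising, as Theorem~\ref{t2} predicts.

\emph{Horizon two.} Let $v\coloneqq V_f(3)$. Whatever the other values of $V_f$, we have $V_1(1)\le1+v$, $V_1(2)\le1$, $V_1(3)=2$ and $V_1(4)=1+v$. At state $1$, the best plans through $2$, $3$ and $4$ cost at most $2$, exactly $3$ and exactly $4+v$, respectively. At state $2$, the plan through $0$ costs $1$ and the best plan through $1$ costs at most $2+v$. Hence every terminal cost with $-2<v<-1$ traps the system in the cycle.

On the other hand, $V_f=0$ moves state $2$ to the origin, and $V_f=(0,0,-3,0)$ moves state $1$ to state $4$. Both are stabilising, and they lie on opposite sides of this slab. Therefore $\cD_2$ is disconnected. The OSVF of the second terminal cost is $-2$ at state $1$ and $5$ at state $3$. So Theorem~\ref{t2}(i) does not extend to longer horizons, and the sign condition in Theorem~\ref{t3} cannot be dropped.

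\section{Conclusion}\label{sec6}

For continuous problems on a compact control invariant set, stability of MPC is decided by whether one OSVF lies in a fixed convex set. For controllable systems this set is a copy of the entire design space with horizon one. At longer horizons the design space may break into pieces. With a strictly dissipative stage cost, its complementary part remains contractible, and the CLF condition on the OSVF can be met without modifying the algorithm.

The nonlinear results are structural. The set $\cC$ is in general infinite dimensional, and recovering a terminal cost from its OSVF is an optimal control problem. A finite test for all cases should not be expected, since global asymptotic stability is undecidable even for constrained linear MPC \cite{lofberg}. For nonlinear systems with $N\ge2$ we have proved contractibility of the complementary part, not convexity. Unbounded state sets, finitely parametrised nonlinear terminal costs and disturbances remain to be studied.

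\begin{thebibliography}{99}
\bibitem{mayne} D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao and P.~O.~M. Scokaert. Constrained model predictive control: stability and optimality. \emph{Automatica}, 36:789--814, 2000.
\bibitem{chenyan} W.-H. Chen and Y.~Yan. Stability of finite receding horizon control: a complementary approach. arXiv:2301.12024, 2023.
\bibitem{grimm} G.~Grimm, M.~J. Messina, S.~E. Tuna and A.~R. Teel. Model predictive control: for want of a local control Lyapunov function, all is not lost. \emph{IEEE Trans. Automatic Control}, 50:546--558, 2005.
\bibitem{grunerantzer} L.~Gr\"une and A.~Rantzer. On the infinite horizon performance of receding horizon controllers. \emph{IEEE Trans. Automatic Control}, 53:2100--2111, 2008.
\bibitem{kohler} J.~K\"ohler, M.~N. Zeilinger and L.~Gr\"une. Stability and performance analysis of NMPC: detectable stage costs and general terminal costs. \emph{IEEE Trans. Automatic Control}, 68, 2023. arXiv:2110.11021.
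\bibitem{kordabad} A.~Bahari Kordabad, R.~Majumdar, S.~Soudjani and A.~Taheri. Rethinking terminal conditions in model predictive control with Lean verification. arXiv:2612.39465, 2026.
\bibitem{bgpk} R.~R. Bitmead, M.~R. Gevers, I.~R. Petersen and R.~J. Kaye. Monotonicity and stabilizability properties of solutions of the Riccati difference equation: propositions, lemmas, theorems, fallacious conjectures and counterexamples. \emph{Systems \& Control Letters}, 5:309--315, 1985.
\bibitem{poubelle} M.-A. Poubelle, R.~R. Bitmead and M.~R. Gevers. Fake algebraic Riccati techniques and stability. \emph{IEEE Trans. Automatic Control}, 33:379--381, 1988.
\bibitem{magni} L.~Magni and R.~Sepulchre. Stability margins of nonlinear receding-horizon control via inverse optimality. \emph{Systems \& Control Letters}, 32:241--245, 1997.
\bibitem{willems72} J.~C. Willems. Dissipative dynamical systems, part I: general theory. \emph{Archive for Rational Mechanics and Analysis}, 45:321--351, 1972.
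\bibitem{grunemuller} L.~Gr\"une and M.~A. M\"uller. On the relation between strict dissipativity and turnpike properties. \emph{Systems \& Control Letters}, 90:45--53, 2016.
\bibitem{kellett} C.~M. Kellett and A.~R. Teel. Smooth Lyapunov functions and robustness of stability for difference inclusions. \emph{Systems \& Control Letters}, 52:395--405, 2004.
\bibitem{fathi} A.~Fathi. \emph{Weak KAM Theorem in Lagrangian Dynamics}. Lecture notes, 2008.
\bibitem{willems71} J.~C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. \emph{IEEE Trans. Automatic Control}, 16:621--634, 1971.
\bibitem{hu} B.~Hu and A.~Linnemann. Toward infinite-horizon optimality in nonlinear model predictive control. \emph{IEEE Trans. Automatic Control}, 47:679--682, 2002.
\bibitem{zanon} M.~Zanon and L.~Gr\"une. Stabilization of strictly pre-dissipative receding horizon linear quadratic control by terminal costs. \emph{Automatica}, 187:112871, 2026.
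\bibitem{genin} Y.~Genin, Y.~Nesterov and P.~Van Dooren. The analytic center of LMI's and Riccati equations. In \emph{Proc. European Control Conference}, 1999.
\bibitem{bankmann} D.~Bankmann, V.~Mehrmann, Y.~Nesterov and P.~Van Dooren. Computation of the analytic center of the solution set of the linear matrix inequality arising in continuous- and discrete-time passivity analysis. \emph{Vietnam Journal of Mathematics}, 48, 2020.
\bibitem{bgw} R.~R. Bitmead, M.~Gevers and V.~Wertz. \emph{Adaptive Optimal Control: The Thinking Man's GPC}. Prentice Hall, 1990.
\bibitem{lofberg} J.~L\"ofberg. The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930, 2026.
\end{thebibliography}

\end{document}
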